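# Black–Scholes on a Fixed Budget: The Sharp Price of Bounded Capital in Minimax Option Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimax option-pricing game of Abernethy, Frongillo and Wibisono when the investor may hold at most $B$ dollars of the asset. They conjectured in 2012 that the Black–Scholes limit approximately survives a fixed budget. A recent analysis, which constrains the adversary's variance one step at a time, found instead that the value diverges like $e^{\sqrt{cn}}$. We prove the conjecture in the original game, where the constraint holds on every time interval, and we find the sharp rate. For a call, the limiting premium over Black–Scholes is
$$\Theta\big(B^{1/2}(\log B)^{-3}e^{-(\log B)^2/(2c)}\big),$$
where $c$ is the variance parameter. The same upper bound holds for every 1-Lipschitz payoff, including non-convex and path-dependent ones, relative to its unconstrained price. For a convex payoff $g$, the premium vanishes exactly when $B\ge\sup_x x|g'(x)|$. Clipping the Black–Scholes delta gives a strictly worse exponent. Finally, if variance is constrained only over windows of at most $k=o(n)$ steps, the critical capital is $e^{(1+o(1))\sqrt{cn/k}}$. The known divergence belongs to the endpoint $k=1$.

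## 1. Introduction

Minimax option pricing replaces the stochastic model of an asset by an adversary with limited variance. Abernethy et al. (2012), AFW below, showed that the value of the resulting game tends to the Black–Scholes price as trading becomes frequent. Their investor may place any amount of money in the asset. A basic question is: how much capital does this theorem really need? AFW state their belief "that the result should approximately hold when the investor has a fixed budget size", and leave it open.

The manuscript *Sequential Minimax Games as Stacked Martingale Optimal Transport* (Anonymous, n.d.), SMOT below, calls this Problem 2 and reaches a negative answer. If the payoff has asymptotic slope $L$ and the investor holds at most $B<L$ shares, the $n$-step value grows like $(L-B)e^{\sqrt{cn}}$. The adversary in SMOT obeys a second-moment bound on each single step. This is the relaxation that AFW use inside their proof. The adversary of their main theorem obeys the bound on *every* time interval. With unlimited capital the distinction disappears, because only martingales matter. With bounded capital it reverses the answer.

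**Contributions.**

1. **The fixed-budget conjecture** (Theorem 3.2): an explicit strategy with positions bounded by $B$ achieves the unconstrained limiting price up to an error smaller than every power of $1/B$. The payoff may be any Lipschitz function of the path. Proposition 3.4 treats share caps and no-borrowing budgets.
2. **Tight premium** (Theorem 4.4): for calls the error is optimal up to a constant factor. Its exponent is optimal for every unbounded convex payoff.
3. **Exact threshold** (Theorem 4.5): we determine, for each convex payoff, which budgets give exactly the Black–Scholes price.
4. **Necessity of over-hedging** (Theorem 4.6): no strategy that stays within $L$ shares attains the optimal exponent for a call.
5. **Critical capital under finite windows** (Theorem 5.1): we locate the transition between convergence and divergence for the intermediate games.

The all-interval constraint couples the steps, so the bounded-capital game has no backward recursion in the price alone. For the upper bound, the investor permanently stops hedging part of the option whenever the cap is about to bind. The cost of doing so is paid by hedging a small auxiliary claim. For the lower bounds, the adversary freezes some paths and spends the saved variance on drift. Proofs are in Appendix A.

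## 2. Setup and the Unconstrained Hedge

### 2.1. The continuous pricing game

Fix $c>0$. Write $v(r):=\sqrt{e^{cr}-1}$, $h_n:=v(1/n)$ and $v_m:=v(1-m/n)$. Let $G$ be the martingale geometric Brownian motion with $G_0=1$ and volatility $\sqrt c$. As in AFW, fix $\zeta_n\to0$ with $\liminf n\zeta_n^2/\log n>16c$. We take $n$ large enough that $h_n\le\zeta_n\le1/2$. Constants denoted by $C$ depend only on $c$.

**Definition 2.1 (AFW's game with a budget).** For a positive continuous process $X$ on $[0,1]$ with $X_0=1$ and natural filtration $(\mathcal F_t)$, put $S_m:=X_{m/n}$ and $T_m:=S_m/S_{m-1}-1$. The class $\mathcal X_n$ consists of those $X$ that satisfy
$$\mathbb E[(X_t-X_s)^2\mid\mathcal F_s]\le v(t-s)^2X_s^2\quad\text{for all }s\le t,\tag{CVC}$$
$$|T_m|\le\zeta_n\quad\text{for all }m.\tag{ZC}$$
In step $m$ the investor holds $\pi_m$ dollars of the asset, where $\pi_m$ is a measurable function of the path up to time $(m-1)/n$. The loss and the value are
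$$\ell_n(\pi,X):=\mathbb E\Big[g(S)-\sum_{m=1}^n\pi_mT_m\Big],\qquad W_n^B:=\inf_{|\pi_m|\le B}\ \sup_{X\in\mathcal X_n}\ell_n(\pi,X).$$
The payoff $g:C[0,1]\to\mathbb R$ is $L$-Lipschitz in the supremum norm and is evaluated at the linear interpolation of $S$. It is *vanilla* if $g(S)=g(S_n)$ for a convex $L$-Lipschitz function $g:[0,\infty)\to[0,\infty)$. These are AFW's payoffs.

We write $\mathbb E_m$ for conditional expectation at step $m$. Dividing $g$, $B$ and $\pi$ by $L$ reduces every statement to $L=1$. The lemmas and all proofs use this normalization.

**Definition 2.2 (Premium).** Let $\beta:=\sup\mathbb E\,g(e^{M-\langle M\rangle/2})$, the supremum being over continuous martingales with $M_0=0$ and $d\langle M\rangle_t\le c\,dt$. Set
$$\underline\Phi(B):=\liminf_nW_n^B-\beta,\qquad\overline\Phi(B):=\limsup_nW_n^B-\beta .$$
For vanilla $g$, a time change and optional sampling give $\beta=\mathbb E\,g(G_1)$, the Black–Scholes price.

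*Remark 2.3 (The one-step relaxation).* SMOT imposes (CVC) only between consecutive trading dates. Its divergence is driven by the path $S_m=(1+h_n)^m$. For every $n\ge2$ this path violates (CVC) at $(s,t)=(0,1)$. Indeed, every $X\in\mathcal X_n$ has $\mathbb EX_t\le1+v(1)$.

### 2.2. Backward induction

Let $\widetilde{\mathcal T}_n$ be the set of laws on $[-\zeta_n,\zeta_n]$ with second moment at most $h_n^2$, and let $\mathcal T_n$ be the subset with mean zero. For a history $\mathbf s=(s_0,\dots,s_m)$ define
$$u_n:=g,\qquad u_m(\mathbf s):=\max_{\mu\in\mathcal T_n}\mathbb E_\mu\,u_{m+1}\big(\mathbf s,s_m(1+T)\big).$$
Put $V_n:=u_0(1)$ and $U_m:=u_m(S_0,\dots,S_m)$.

**Lemma 2.4 (Unconstrained hedge).** *We have $U_m\ge g(S_{\cdot\wedge m})$. There are Borel functions $\delta_m$ with $|\delta_m|\le\lambda_m:=1+2v_m$ such that*
$$\mathbb E_\mu\big[u_{m+1}(\mathbf s,s_m(1+T))-\delta_m(\mathbf s)s_mT\big]\le u_m(\mathbf s)\quad\text{for all }\mu\in\widetilde{\mathcal T}_n.\tag{1}$$
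*For vanilla $g$ one may take $\lambda_m=1$. If $g$ is vanilla and $g\circ\exp$ is $B$-Lipschitz, one may instead arrange $|\delta_m|s_m\le B/(1-\zeta_n)$.*

**Lemma 2.5 (Unconstrained limit).** *We have $\limsup_nV_n\le\beta$, and $\liminf_nW_n^{B_n}\ge\beta$ for every sequence of finite budgets $B_n$.*

**Lemma 2.6 (Displacement to maturity).** *There is $K=K(c)\ge1$ such that every $X\in\mathcal X_n$ satisfies*
$$\mathbb E_m\max_{j\ge m}|S_j-S_m|\le Kv_mS_m,\qquad\mathbb E\max_jS_j^2\le C.$$

## 3. Black–Scholes Under a Fixed Budget

The next lemma turns the unconstrained hedge into a bounded one. In it, $w_mS_m$ bounds the cost of leaving the option unhedged from step $m$ on, and $H_m$ is the value of an auxiliary claim.

**Lemma 3.1 (Gradual release).** *Let $w_0,\dots,w_{n-1}>0$. Let $H_0,\dots,H_n$ be nonnegative convex $C^1$ functions on $[0,\infty)$ with $H_m'(0)=0$. Suppose that for each $m<n$ and some $\varepsilon_m\ge0$,*
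$$H_m'\Big(\frac B{\lambda_m+w_m}\Big)\ge w_m,\tag{2}$$
$$\mathbb E_\mu\big[H_{m+1}(z(1+T))-H_m'(z)zT\big]\le H_m(z)+\varepsilon_mz\quad(0<z\le B,\ \mu\in\widetilde{\mathcal T}_n).\tag{3}$$
*Choose $b_m\in(0,B/(\lambda_m+w_m)]$ with $H_m'(b_m)=w_m$. Starting from $\theta_{-1}=1$, set*
$$\theta_m:=\min(\theta_{m-1},b_m/S_m),\quad Z_m:=\theta_mS_m,\quad\pi_{m+1}:=Z_m\big(\delta_m+H_m'(Z_m)\big).\tag{4}$$
*Then $|\pi_m|\le B$ on every path. Suppose that the conditional return laws of $S$ lie in $\widetilde{\mathcal T}_n$ and that $\mathbb E_mg(S)-U_m\le w_mS_m$ for all $m<n$. Then*
$$\ell_n(\pi,S)\le V_n+H_0(1)+\sum_{m<n}\varepsilon_m\mathbb ES_m .$$

Define
$$\Psi(b):=\frac{\mathbb E(G_1-b)_+^2}{b}.$$
As $b\to\infty$,
$$\Psi(b)=\Theta\Big(\frac{\sqrt b}{(\log b)^3}\,e^{-(\log b)^2/(2c)}\Big).\tag{5}$$

**Theorem 3.2 (Fixed-budget theorem).** *For every $L$-Lipschitz payoff and every $B>0$,*
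$$W_n^B\le V_n+CL\,\Psi(B/L)+CL\,\zeta_n .$$
*Consequently $0\le\underline\Phi(B)\le\overline\Phi(B)\le CL\,\Psi(B/L)$.*

*Remark 3.3 (The strategy).* With $L=1$, the function $H_m$ is the Black–Scholes value of the quadratic call $\kappa(z-B)_+^2/B$, for a constant $\kappa=\kappa(c)$. The investor hedges this claim together with a fraction $\theta_m$ of the option. Lowering $\theta_m$ shrinks the auxiliary liability, and the cash this frees covers the released part of the option.

**Proposition 3.4 (Other budgets).** *Let $g$ be vanilla.*

(a) *Under the share cap $|\pi_m|\le BS_{m-1}$ with $B\le L$, the value is at most $V_n+(L-B)\sqrt{e^c-1}$. Equality holds for $g(x)=Lx$.*

(b) *Under the no-borrowing rule $|\pi_m|\le B+\sum_{j<m}\pi_jT_j$, the value is at most $V_n+C_g/B$, where $C_g$ depends only on $g$ and $c$.*

Part (a) uses the convention of SMOT. The constant $\sqrt{e^c-1}$ replaces its divergent factor $(1+h_n)^n-1$.

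## 4. Tight Premium Bounds and the Failure of Clipping

In this section $g$ is vanilla. Let $(\mathcal G_t)$ be the filtration of $G$, enlarged by independent randomization. Let $\sigma_n$ be the first time that $\log G$ has moved by $\zeta_n/2$ from its value at the start of the current trading interval.

**Definition 4.1 (Admissible perturbation).** Take $t_0\in(0,1)$, a stopping time $\rho\ge t_0$, and a bounded progressively measurable process $(a_t)$ that vanishes on $[0,t_0]$. Put
$$X_t:=G_{t\wedge\rho}\exp\int_0^ta_u\,du,\qquad X_t^n:=G_{t\wedge\rho\wedge\sigma_n}\exp\Big(\mathbf 1_{\{\sigma_n>t_0\}}\int_0^ta_u\,du\Big).$$
The perturbation is *admissible* if each $X^n$ satisfies (CVC) in $(\mathcal G_t)$.

**Lemma 4.2 (Value of a perturbation).** *For an admissible perturbation, $X^n\in\mathcal X_n$ for large $n$. Any strategies $\pi^n$ bounded by $B$ satisfy*
$$\liminf_n\ell_n(\pi^n,X^n)\ge\mathbb E\Big[g(X_1)-\int_0^1B|a_t|\,dt\Big].$$
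*If also $a\ge0$ and $\pi^n_m\le S_{m-1}$, the integrand may be replaced by $\min(X_t,B)\,a_t$.*

**Lemma 4.3 (Freeze and drift).** *Let $t_0=1-\tau$ and $F\in\mathcal G_{t_0}$. Let $A$ be $\mathcal G_{t_0}$-measurable and zero off $F$, with $A^2\tau\le c/4$ and $|A|\tau\le1/2$. Suppose that*
$$4\,\mathbb E\big[(A(G_{t_0}-G_s))_+\,G_{t_0}\mid\mathcal G_s\big]\le c\,\mathbb E\big[G_{t_0}^2\mathbf 1_F\mid\mathcal G_s\big]\quad\text{for all }s<t_0.\tag{6}$$
*Then $\underline\Phi(B)\ge\mathrm{Gain}-\mathrm{Cost}$, where*
$$\mathrm{Gain}:=\mathbb E\big[g(G_{t_0}(1+A\tau))-g(G_{t_0})-B|\log(1+A\tau)|\big],$$
$$\mathrm{Cost}:=\mathbb E\big[\mathbf 1_F\big(g(G_1)-g(G_{t_0})\big)\big].$$

**Theorem 4.4 (Tight premium).**

(a) *Suppose that $g(x)=Lx+\beta_\infty$ for all $x\ge s^*$, as for a call. Then for all large $B$,*
$$C^{-1}L\,\Psi(B/L)\le\underline\Phi(B)\le\overline\Phi(B)\le CL\,\Psi(B/L).$$

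(b) *For every unbounded vanilla $g$, both $\underline\Phi(B)$ and $\overline\Phi(B)$ are of the form $\exp\big(-(1+o(1))(\log B)^2/(2c)\big)$ as $B\to\infty$.*

For an unbounded payoff, the capital needed to come within $\varepsilon$ of Black–Scholes is therefore $\exp\big((1+o(1))\sqrt{2c\log(1/\varepsilon)}\big)$.

**Theorem 4.5 (Exact threshold).** *Let $B^*:=\sup_{x>0}x|g'_+(x)|$, which is finite if and only if $g$ is bounded. If $B\ge B^*$, then $W_n^B\to\beta$. If $B<B^*$, then $\underline\Phi(B)>0$.*

For a put, $B^*$ is the strike. The second assertion is delicate for strictly convex $g$, because the variance given up in exchange for drift has positive value at every price.

**Theorem 4.6 (Over-hedging is necessary).** *Let $g$ be as in Theorem 4.4(a), and let $\widehat W_n^B$ be the value under the additional restriction $\pi_m\le LS_{m-1}$. As $B\to\infty$,*
$$\liminf_n\widehat W_n^B-\beta\ge\exp\Big(-\Big(\frac{14}{15}+o(1)\Big)\frac{(\log B)^2}{2c}\Big).$$

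This applies to the Black–Scholes hedge clipped at $B$ dollars. Its excess loss exceeds the optimal premium by a factor larger than every power of $B$.

## 5. Critical Capital Under Finite Windows

Let $W_{n,k}^B$ be the value against all sequences $S$ that satisfy (ZC), and satisfy (CVC) for trading dates at most $k$ steps apart. The case $k=1$ is the adversary of SMOT.

**Theorem 5.1 (Critical capital).** *Let $g$ be vanilla and unbounded. Let $k=k_n$ satisfy $n/k\to\infty$, and fix $\varepsilon\in(0,1)$.*

(a) *If $\log B_n\ge(1+\varepsilon)\sqrt{cn/k}$, then $W_{n,k}^{B_n}\to\beta$.*

(b) *If $\log B_n\le(1-\varepsilon)\sqrt{cn/k}$, then $W_{n,k}^{B_n}\to\infty$.*

*Remark 5.2 (Scope).* We do not prove that $\underline\Phi(B)=\overline\Phi(B)$ for fixed $B<B^*$, and we do not identify the constant in Theorem 4.4(a). The number $14/15$ has not been optimized.

**Related work.** The adversarial pricing framework comes from DeMarzo et al. (2006). AFW obtained the Black–Scholes limit, and Abernethy et al. (2013) showed that delta hedging is asymptotically optimal under a cumulative variance constraint. Lam and Liu (2014) treat non-convex payoffs. The limit theorems in these papers allow unrestricted positions.

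SMOT is the closest work and the starting point of this one. We use its one-step minimax formulation in Lemma 2.4 and a slowed version of its pure-drift path in Theorem 5.1(b). Lemma 2.5 is due to AFW for vanilla payoffs. In general it is a variant of the limit theorem of Dolinsky et al. (2012), and we include a proof for completeness.

Hedging a larger claim in order to meet a portfolio constraint is classical in almost-sure superhedging (Cvitanić and Karatzas, 1993; Broadie et al., 1998). That device is not enough here, since no payoff with bounded dollar delta dominates a call. Reducing a position as the running maximum rises appears in one-way trading (El-Yaniv et al., 2001) and in probability-free lookback pricing (Dawid et al., 2011). Strategy (4) combines these two ideas.

## References

Abernethy, J., Frongillo, R. M., and Wibisono, A. Minimax option pricing meets Black-Scholes in the limit. In *STOC*, pp. 1029–1040, 2012. arXiv:1202.2585.

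Abernethy, J., Bartlett, P. L., Frongillo, R. M., and Wibisono, A. How to hedge an option against an adversary: Black-Scholes pricing is minimax optimal. In *NeurIPS*, pp. 2346–2354, 2013.

Anonymous. Sequential minimax games as stacked martingale optimal transport. Manuscript, n.d.

Broadie, M., Cvitanić, J., and Soner, H. M. Optimal replication of contingent claims under portfolio constraints. *Review of Financial Studies*, 11(1):59–79, 1998.

Cvitanić, J. and Karatzas, I. Hedging contingent claims with constrained portfolios. *Annals of Applied Probability*, 3(3):652–681, 1993.

Dawid, A. P., et al. Probability-free pricing of adjusted American lookbacks. arXiv:1108.4113, 2011.

DeMarzo, P., Kremer, I., and Mansour, Y. Online trading algorithms and robust option pricing. In *STOC*, pp. 477–486, 2006.

Dolinsky, Y., Nutz, M., and Soner, H. M. Weak approximation of G-expectations. *Stochastic Processes and their Applications*, 122(2):664–675, 2012.

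El-Yaniv, R., Fiat, A., Karp, R. M., and Turpin, G. Optimal search and one-way trading online algorithms. *Algorithmica*, 30(1):101–139, 2001.

Jacod, J. and Shiryaev, A. N. *Limit Theorems for Stochastic Processes*. Springer, 2nd edition, 2003.

Lam, H. and Liu, Z. From Black-Scholes to online learning: Dynamic hedging under adversarial environments. arXiv:1406.6084, 2014.

Sion, M. On general minimax theorems. *Pacific Journal of Mathematics*, 8(1):171–176, 1958.

## A. Full Proofs

Throughout, $L=1$.

### A.1. Preliminaries (Lemmas 2.4 to 2.6)

**Proof of Lemma 2.4.** By dynamic programming, $u_m$ is the supremum of the expected payoff over martingale continuations with conditional return laws in $\mathcal T_n$. The constant continuation gives $U_m\ge g(S_{\cdot\wedge m})$.

Every such continuation has $\mathbb E(S_n/s_m-1)^2\le(1+h_n^2)^{n-m}-1=v_m^2$. Doob's inequality gives $\mathbb E\max_{j\ge m}S_j/s_m\le1+2v_m$. Using the same returns from two histories shows that $u_m$ is continuous, and $(1+2v_m)$-Lipschitz in its last coordinate. For vanilla $g$ only $\mathbb ES_n/s_m=1$ enters, so the constant is $1$. The same coupling shows that $u_m\circ\exp$ is $B$-Lipschitz whenever $g\circ\exp$ is.

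Hence $f(T):=u_{m+1}(\mathbf s,s_m(1+T))$ is $\Lambda$-Lipschitz on $[-\zeta_n,\zeta_n]$, with $\Lambda=\lambda_ms_m$, or with $\Lambda=B/(1-\zeta_n)$ in the last case.

Suppose that $\mu\in\widetilde{\mathcal T}_n$ has mean $a>0$, and put $T':=(1-a/\mathbb ET_+)T_+-T_-$. Then $\mathbb ET'=0$, $|T'|\le|T|$ and $\mathbb E|T-T'|=a$. So the law of $T'$ lies in $\mathcal T_n$, and $\mathbb E_\mu f\le u_m(\mathbf s)+\Lambda|a|$. The case $a<0$ is symmetric.

The set $\widetilde{\mathcal T}_n$ is convex and weakly compact, and the objective below is continuous and affine in each argument. The minimax theorem (Sion, 1958) gives
$$\min_{|D|\le\Lambda}\max_{\mu\in\widetilde{\mathcal T}_n}\mathbb E_\mu[f-DT]=\max_{\mu\in\widetilde{\mathcal T}_n}\big(\mathbb E_\mu f-\Lambda|\mathbb E_\mu T|\big)\le u_m(\mathbf s).$$
Let $\delta_m(\mathbf s)s_m$ be the smallest $D\in[-\Lambda,\Lambda]$ for which the inner maximum on the left is at most $u_m(\mathbf s)$. The set of such pairs $(\mathbf s,D)$ is closed. So this choice is lower semicontinuous, hence Borel. □

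**Proof of Lemma 2.5.** *Upper bound.* Take nearly optimal martingales $S^n$ for $V_n$, and put $M^n_t:=\sum_{m\le nt}T_m$. The jumps of $M^n$ are at most $\zeta_n$, and
$$\langle M^n\rangle_t-\langle M^n\rangle_s\le(n(t-s)+1)h_n^2 .$$
Martingales started at zero with C-tight predictable brackets and vanishing jumps are C-tight (Jacod and Shiryaev, 2003, VI.4.13 and VI.3.26).

The martingale $[M^n]-\langle M^n\rangle$ has second moment at most $n h_n^2\zeta_n^2\to0$. By the Burkholder–Davis–Gundy inequality, $\sup_t|M^n_t|$ is bounded in $L^4$. So every subsequence has a further subsequence along which $(M^n,[M^n])\Rightarrow(M,\langle M\rangle)$, where $M$ is a continuous martingale with $d\langle M\rangle\le c\,dt$. Since
$$\log S^n_{\lfloor nt\rfloor}=M^n_t-\tfrac12[M^n]_t+O(\zeta_n[M^n]_1),$$
the interpolated prices converge in law to $e^{M-\langle M\rangle/2}$. Their maxima are bounded in $L^2$, so the expected payoffs converge. Thus $\limsup V_n\le\beta$.

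*Lower bound.* Let $Y=e^{M-\langle M\rangle/2}$ be as in Definition 2.2, and define $\sigma_n$ for $Y$ as in Section 4. The exponential martingale inequality gives
$$\mathbb P(\sigma_n\le1)\le2n\exp\big(-n(\zeta_n-c/n)^2/(8c)\big)\to0.\tag{7}$$
Any stopped copy $Y'$ of $Y$ is a martingale with $\mathbb E[(Y'_t/Y'_s)^2\mid\mathcal F_s]\le e^{c(t-s)}$, so it satisfies (CVC). Hence $Y_{\cdot\wedge\sigma_n}\in\mathcal X_n$. Every bounded strategy has zero expected gain against this process. Its expected payoff tends to $\mathbb Eg(Y)$ by dominated convergence. □

**Proof of Lemma 2.6.** Suppose first that $v:=v(t-s)\le1/2$, and put $Y_u:=\mathbb E[X_t\mid\mathcal F_u]$ for $u\in[s,t]$. By (CVC),
$$|Y_u-X_u|\le vX_u\le vX_s+\tfrac12|X_u-X_s|.$$
Therefore $|X_u-X_s|\le2|Y_u-X_s|+2vX_s$. Apply Doob's inequality to the martingale $Y_u-X_s$. Over any finite set of times in $[s,t]$, the maximum of $|X_u/X_s-1|$ then has conditional $L^2$ norm at most $6v$.

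Fix an integer $J=J(c)$ with $v(1/J)\le1/2$, and split $[m/n,1]$ into $J$ equal blocks. Let $D_i$ be the above maximum for block $i$, taken over its trading dates and its right endpoint. Then
$$\max_{j\ge m}|S_j/S_m-1|\le\prod_i(1+D_i)-1.$$
Each block has the same $v\le\min(v_m,1/2)$. Conditioning block by block bounds the conditional mean of the right side by $(1+6v)^J-1\le6J4^{J-1}v_m$. It also bounds the second moment of the product by $16^J$. □

### A.2. Upper bounds (Lemma 3.1, Theorem 3.2 and Proposition 3.4)

**Proof of Lemma 3.1.** The number $b_m$ exists by (2) and the continuity of $H_m'$. Since $Z_m\le b_m$ and $H_m'$ is nondecreasing,
$$|\pi_{m+1}|\le b_m(\lambda_m+w_m)\le B.$$

Put $P_m:=\mathbb E_mg(S)$. For $\theta\in(0,1]$ define
$$R_m(\theta):=\theta U_m+(1-\theta)P_m+H_m(\theta S_m).$$

*Release step.* If $\theta_m<\theta_{m-1}$, then $\theta_mS_m=b_m$. Convexity gives
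$$H_m(\theta_{m-1}S_m)-H_m(\theta_mS_m)\ge(\theta_{m-1}-\theta_m)w_mS_m\ge(\theta_{m-1}-\theta_m)(P_m-U_m).$$
Hence $R_m(\theta_m)\le R_m(\theta_{m-1})$ in all cases.

*Trading step.* Use (1), the martingale property of $P$, and (3) at $z=Z_m\le\min(B,S_m)$. These give
$$\mathbb E_m\big[R_{m+1}(\theta_m)-\pi_{m+1}T_{m+1}\big]\le R_m(\theta_m)+\varepsilon_mS_m .$$

Sum over $m$. The claim follows because $R_0(1)=V_n+H_0(1)$ and $R_n(\theta_{n-1})\ge g(S)$. □

**Proof of Theorem 3.2.** By Lemmas 2.4 and 2.6 we may take $w_m=Kv_m$. Put
$$Q(\tau,y):=\mathbb E(yG_\tau-1)_+^2,\qquad H_m(z):=\kappa B\,Q(1-m/n,\,z/B).$$
These functions are nonnegative, convex and $C^1$, with $H_m'(0)=0$ and $H_0(1)=\kappa\Psi(B)$.

*Condition (2).* Let
$$p_0:=\inf_{0<\tau\le1}\mathbb P\big(G_\tau\ge1+(K+3)v(\tau)\big).$$
This probability is positive and continuous in $\tau$. It has a positive limit at $0$, because $(G_\tau-1)/v(\tau)$ tends in law to a standard normal. So $p_0>0$, and we set $\kappa:=K/(2p_0)$.

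Let $\tau=1-m/n$ and $y=1/(\lambda_m+w_m)=1/(1+(K+2)v_m)$. On the event defining $p_0$ we have $G_\tau\ge1/y$ and $yG_\tau-1\ge yv_m$. Therefore
$$H_m'(By)=2\kappa\,\mathbb E\big[G_\tau(yG_\tau-1)_+\big]\ge2\kappa p_0v_m=w_m .$$

*Condition (3).* Let $\mathsf N$ be the standard normal distribution function. For $\tau>0$,
$$\Gamma:=Q_{yy}=2e^{c\tau}\,\mathsf N\Big(\frac{\log y+3c\tau/2}{\sqrt{c\tau}}\Big),\qquad Q_\tau=\frac c2y^2\Gamma .$$
Differentiation gives $0\le\Gamma\le C$, $|y\Gamma_y|\le C/\sqrt\tau$ and $|\Gamma_\tau|\le C/\tau$ for $\tau\le1$.

Let $j=n-m$, $\tau=j/n$ and $e_j:=\zeta_n\sqrt{n/j}+1/j$. For $r\in(\tau-1/n,\tau]$ and $|y'/y-1|\le\zeta_n$ we have
$$|\Gamma(r,y')-\Gamma(\tau,y)|\le Ce_j.$$
For $j=1$ this follows from boundedness, and for $j\ge2$ from the derivative bounds.

Expand $Q(\tau,\cdot)$ to second order at $y$, and integrate $Q_\tau$ in time at the point $y(1+T)$. For $|T|\le\zeta_n$ this gives
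$$Q\big(\tau-\tfrac1n,y(1+T)\big)-Q(\tau,y)-Q_y(\tau,y)yT\le\tfrac12y^2\Gamma(\tau,y)\big(T^2-\tfrac cn\big)+Cy^2e_j\big(T^2+\tfrac1n\big).$$
Now $\mathbb E_\mu T^2\le h_n^2\le c/n+C/n^2$ and $e_j\ge1/n$. So the right side has mean at most $Cy^2e_j/n$. For $y=z/B\le1$ we have $By^2\le z$, and (3) holds with $\varepsilon_m=Ce_{n-m}/n$.

*Conclusion.* Since $\zeta_n\ge\sqrt{c/n}$,
$$\sum_je_j/n\le2\zeta_n+(1+\log n)/n\le C\zeta_n.$$
Also $\mathbb ES_m\le1+v(1)$. Lemma 3.1 gives the bound on $W_n^B$, and Lemma 2.5 gives the bounds on the premium.

*Proof of (5).* Let $\varphi_t$ be the density of $\log G_t$:
$$\varphi_t(x)=(2\pi ct)^{-1/2}\exp\Big(-\frac{x^2}{2ct}-\frac x2-\frac{ct}8\Big).\tag{8}$$
With $q=\log b$, we have $\Psi(b)=b\int_0^\infty(e^x-1)^2\varphi_1(q+x)\,dx$. Substituting $x=cu/q$ and applying dominated convergence gives $\Psi(b)\sim2b(c/q)^3\varphi_1(q)$. □

**Proof of Proposition 3.4.** (a) Play $\pi_{m+1}=B\delta_mS_m$. By (1) and (CVC), the loss is at most $BV_n+(1-B)(g(1)+v(1))$. Since $g(1)\le V_n$, the bound follows.

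For equality, note that $v(s+r)^2=v(s)^2+v(r)^2+v(s)^2v(r)^2$. Hence $1+v(s+r)\le(1+v(s))(1+v(r))$, and the path $X_t=1+v(t)$ lies in $\mathcal X_n$. For $g(x)=x$ it forces a loss of at least $1+(1-B)v(1)$, while $V_n=1$.

(b) Put $I_m:=\sum_{j<m}\delta_jS_jT_{j+1}$. Let $\rho$ be the first $m<n$ with $S_m>B+I_m$, and let $\rho=n$ if there is none. Hold $\delta_mS_m$ dollars while $m<\rho$, and nothing afterwards. This is feasible, because $|\delta_m|\le1$ and the bound $|T_m|\le1/2$ keeps the wealth positive.

By (1), $U-I$ is a supermartingale. Also $\mathbb E_mg(S_n)-U_m\le v(1)S_m$. By optional stopping, the loss is at most
$$V_n+v(1)\,\mathbb E[S_\rho\mathbf 1_{\{\rho<n\}}].$$

Let $D$ be the martingale part of $U-I$, with $D_0=0$. Its increments have conditional variance at most $4S_m^2h_n^2$, so $\mathbb E\max_mD_m^2\le C$. Since $U\ge0$, we have $-I_m\le V_n+D_m$. Thus $B<S_\rho+V_n+D_\rho$ on $\{\rho<n\}$. By Lemma 2.6 and $V_n\le g(0)+1$,
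$$\mathbb E[S_\rho\mathbf 1_{\{\rho<n\}}]\le B^{-1}\,\mathbb E\big[S_\rho(S_\rho+V_n+|D_\rho|)\big]\le C_g/B.\qquad\square$$

### A.3. Adversaries (Lemmas 4.2 and 4.3)

**Proof of Lemma 4.2.** By the tower property, (CVC) passes from $(\mathcal G_t)$ to the natural filtration of $X^n$. Within trading interval $m$,
$$|\log(X^n_t/S_{m-1})|\le\zeta_n/2+\|a\|_\infty/n.$$
So $|X^n_t/S_{m-1}-1|\le\zeta_n$ for large $n$, and $X^n\in\mathcal X_n$.

Write $a^n:=a\mathbf 1_{\{\sigma_n>t_0\}}$. The process $X^n-\int X^na^n\,dt$ is a martingale, so
$$\mathbb E[\pi_mT_m]=\mathbb E\int_{(m-1)/n}^{m/n}\frac{\pi_mX^n_t}{S_{m-1}}\,a^n_t\,dt .$$
The fraction has absolute value at most $(1+\zeta_n)B$. If $\pi_m\le S_{m-1}$, it is also at most $X_t^n$.

Finally, $X^n=X$ on $\{\sigma_n>1\}$, and $X^n\le e^{\|a\|_\infty}\sup_tG_t$. Both claims follow from (7) and dominated convergence. □

**Proof of Lemma 4.3.** Take $\rho=t_0$ on $F$ and $\rho=\infty$ elsewhere. For $t>t_0$ take $a_t=A/(1+A(t-t_0))$. With $M:=G_{\cdot\wedge\rho\wedge\sigma_n}$,
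$$X^n_t=M_t+(t-t_0)_+\,AG_{t_0}\mathbf 1_{\{\sigma_n>t_0\}}.$$
We check (CVC) in three cases, using that $M$ satisfies it.

*Case $t\le t_0$.* Here $X^n=M$.

*Case $s\ge t_0$.* On $F\cap\{\sigma_n>t_0\}$ we have $X^n_s\ge G_{t_0}/2$, so
$$(X^n_t-X^n_s)^2\le4A^2(t-s)^2(X^n_s)^2\le c(t-s)(X^n_s)^2 .$$
Off this event $X^n=M$.

*Case $s<t_0<t=t_0+r$.* On $\{\sigma_n\le s\}$ the increment is zero. On $\{\sigma_n>s\}$ we have $X^n_s=G_s$. Write $E_F:=\mathbb E[G_{t_0}^2\mathbf 1_F\mid\mathcal G_s]$. Optional sampling gives
$$\mathbb E[(M_t-G_s)^2\mid\mathcal G_s]\le\mathbb E[(G_{t\wedge\rho}-G_s)^2\mid\mathcal G_s]=v(t-s)^2G_s^2-(e^{cr}-1)E_F .$$
Wherever the drift term is nonzero, $M_t=G_{t_0}$. By (6), the drift adds to the conditional second moment at most
$$2r\,\mathbb E[(A(G_{t_0}-G_s))_+G_{t_0}\mid\mathcal G_s]+r^2\,\mathbb E[A^2G_{t_0}^2\mid\mathcal G_s]\le\tfrac34cr\,E_F .$$
This does not exceed the saving $(e^{cr}-1)E_F$.

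So the perturbation is admissible. Apply Lemma 4.2, noting that $\int|a_t|\,dt=|\log(1+A\tau)|$. □

We will use an equivalent form of (6). Given $\mathcal G_s$, let $\widetilde{\mathbb P}$ be the probability with density proportional to $G_{t_0}^2$. Put $\omega:=c(t_0-s)$ and $Z:=\log(G_{t_0}/G_s)$. Under $\widetilde{\mathbb P}$, the variable $Z$ is normal with mean $3\omega/2$ and variance $\omega$. Condition (6) reads
$$4\,\widetilde{\mathbb E}\big(A(1-e^{-Z})\big)_+\le c\,\widetilde{\mathbb P}(F).\tag{9}$$
Moreover,
$$\widetilde{\mathbb E}(1-e^{-Z})^2=1-e^{-\omega}\le\min(1,\omega).\tag{10}$$

### A.4. Premium bounds (Theorems 4.4 to 4.6)

Write $q:=\log B$. If $g$ has an affine tail of slope $1$, put $\psi(x):=g(x)-x-\beta_\infty$. This function is nonincreasing and nonnegative, and it vanishes on $[s^*,\infty)$.

**Proof of Theorem 4.4.** The upper bounds follow from Theorem 3.2 and (5).

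(a) Take
$$\tau=\frac1{cq^2},\qquad F=\{\log G_{t_0}\ge q-1\},\qquad A=\frac{cq}{18}\,\mathbf 1\{\log G_{t_0}\in I\},$$
where $I=[q+1/q,\,q+2/q]$. Then $A^2\tau\le c/324$ and $A\tau\le1/(18q)$.

*Feasibility.* Let $f$ be the density of $Z$ under $\widetilde{\mathbb P}$. For $z>0$ and $z-\min(1,z)\le z'\le z$,
$$\frac{f(z)}{f(z')}=\exp\Big(-\frac{z^2-z'^2}{2\omega}+\frac32(z-z')\Big)\le e^{3/2}.$$
If also $\log G_s+z\in I$, then every such $z'$ satisfies $\log G_s+z'\ge q-1$. Integrating over $z'$ gives
$$(1-e^{-z})f(z)\le\min(1,z)f(z)\le e^{3/2}\,\widetilde{\mathbb P}(F).$$
Values $z\le0$ contribute nothing to (9), and $I$ has length $1/q$. So the left side of (9) is at most $(4e^{3/2}/18)\,c\,\widetilde{\mathbb P}(F)$. Since $4e^{3/2}<18$, condition (9) holds.

*Gain.* Let $B\ge s^*$. On $\{\log G_{t_0}\in I\}$ the integrand in Gain is at least $(G_{t_0}-B)A\tau\ge B/(18q^2)$. For $x\in I$ we have $x^2/t_0\le q^2+C$ once $B$ is large. By (8) and (5),
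$$\mathrm{Gain}\ge\frac{B}{18q^3}\min_I\varphi_{t_0}\ge C^{-1}B^{1/2}q^{-3}e^{-q^2/(2c)}\ge C^{-1}\Psi(B).$$

*Cost.* The affine part of $g$ contributes nothing, since $G$ is a martingale. The variance of $\log G_\tau$ is $q^{-2}$. So for large $B$,
$$\mathrm{Cost}\le\psi(0)\,\mathbb P(G_\tau\le es^*/B)\le\psi(0)\,e^{-q^4/3}=o(\Psi(B)).$$
Lemma 4.3 completes (a).

(b) Since $g$ is convex and unbounded, $L_+:=\lim_{x\to\infty}g(x)/x$ is positive. Put $a=c/4$ and fix a small $\tau>0$. Take $F=\{G_{t_0}\ge4B/L_+\}$ and $A=a\mathbf 1_F$. Then (9) is immediate.

By dominated convergence,
$$\frac{g(x(1+a\tau))-\mathbb Eg(xG_\tau)}x\to L_+a\tau\qquad(x\to\infty).$$
For large $B$ and $x\ge4B/L_+$, the numerator is therefore at least $2Ba\tau$. Lemma 4.3 gives
$$\underline\Phi(B)\ge Ba\tau\,\mathbb P(F)=\exp\Big(-\frac{(1+o(1))\,q^2}{2c(1-\tau)}\Big).$$
Since $\tau$ can be arbitrarily small, (b) follows. □

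**Proof of Theorem 4.5.** If $g$ is unbounded, then $g'_+$ has a positive limit and $B^*=\infty$. If $g$ is bounded, it is nonincreasing, and convexity gives $x|g'_+(x)|\le g(0)-g(x)\le g(0)$.

*Case $B\ge B^*$.* The function $g\circ\exp$ is $B$-Lipschitz. Play $1-\zeta_n$ times the last hedge of Lemma 2.4. This strategy is bounded by $B$ and has loss at most $(1-\zeta_n)V_n+\zeta_n(g(1)+v(1))$. Lemma 2.5 gives $W_n^B\to\beta$.

*Case $B<B^*$.* By right-continuity of $g'_+$, there are $\gamma>0$, a sign $\varsigma$ and an open interval on which $\varsigma xg'_+(x)\ge B+\gamma$. Fix a nondegenerate compact subinterval $I$, and put
$$p:=\min_{1/2\le t\le1}\mathbb P(G_t\in I)>0.$$
Choose $a>\max\{c,\ \sqrt c,\ 4\sqrt c/(\gamma p)\}$ and define
$$r:=\frac c{16a^2},\qquad y_0:=\frac{4ae^c}c,\qquad p_1:=\frac{\mathbb E[G_r^2\mathbf 1_{\{G_r\ge y_0\}}]}{\mathbb EG_r^2},\qquad\epsilon:=\frac{cp_1}{4a}\in(0,1).$$
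Finally choose $\tau\le1/4$ so small that $a^2\tau\le c/4$, $a\tau\le1/2$, and $x(1\pm a\tau)$ stays in the open interval for all $x\in I$. Note that $t_0-r\ge1/2$.

Let $\xi$ be an independent uniform variable on $[0,1]$, revealed at time $t_0$, and put $Y:=G_{t_0}/G_{t_0-r}$. Take
$$F=\{\xi\le\epsilon\}\cup\{Y\ge y_0\},\qquad A=\varsigma a\,\mathbf 1\{\xi\le\epsilon,\ G_{t_0}\in I\}.$$

*Feasibility.* By (10), the left side of (9) is at most $4a\epsilon\min(1,\sqrt\omega)$.

- If $s>t_0-r$, this is at most $4a\epsilon\sqrt{cr}=c\epsilon\le c\,\widetilde{\mathbb P}(F)$.
- If $s\le t_0-r$, independence of increments gives $\widetilde{\mathbb P}(Y\ge y_0)=p_1$. Then $4a\epsilon=cp_1\le c\,\widetilde{\mathbb P}(F)$.

*Gain.* Where $A\neq0$, the integrand is at least $\gamma|\log(1+A\tau)|\ge\gamma a\tau/2$. So
$$\mathrm{Gain}\ge\epsilon p\gamma a\tau/2>2\sqrt c\,\epsilon\tau.$$

*Cost.* Let $N$ be standard normal. Differentiating under the expectation and shifting the Gaussian mean gives, for $y>0$ and $u\ge1/2$,
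$$\partial_u\mathbb Eg(yG_u)=\frac{y\sqrt c}{2\sqrt u}\,\mathbb E\big[N\,g'\big(ye^{\sqrt{cu}N+cu/2}\big)\big]\le y\sqrt c .$$
Thus $\mathbb E[g(yG_{u+\tau})-g(yG_u)]\le y\sqrt c\,\tau$.

By convexity, $g(G_1)-g(G_{t_0})$ has nonnegative conditional mean given $\mathcal G_{t_0}$. So Cost is at most the sum of the costs of the two events that form $F$. For the first event, apply the last bound with $y=1$ and $u=t_0$. For the second, condition on $Y=y$ and apply it with $u=t_0-r$. We obtain
$$\mathrm{Cost}\le\sqrt c\,\tau\big(\epsilon+\mathbb E[Y\mathbf 1_{\{Y\ge y_0\}}]\big)\le\sqrt c\,\tau\,(\epsilon+e^cp_1/y_0)=2\sqrt c\,\epsilon\tau .$$
Hence $\underline\Phi(B)\ge\mathrm{Gain}-\mathrm{Cost}>0$. □

**Proof of Theorem 4.6.** *Construction.* Put
$$t_0=\frac23,\qquad a=\frac q5,\qquad\nu=\frac{2a^2}c+4a,\qquad p=\frac c{2a+c},\qquad F=\{G_{t_0}\ge B^{2/3}\}.$$
Take $B$ so large that $\nu\ge2a+c$. Let $\eta\ge0$ be independent of $G$, with $\mathbb P(\eta>u)=pe^{-\nu u}$ for $u\ge0$. Enlarge the filtration progressively so that $t_0+\eta$ is a stopping time. On $F$ set $\rho=t_0+\eta$ and $a_t=a\mathbf 1\{t_0<t\le\rho\}$. Off $F$ set $\rho=\infty$ and $a_t=0$.

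*Admissibility for $s\ge t_0$.* Only the event $F\cap\{\sigma_n>t_0,\ \rho>s\}$ needs checking. Elsewhere, $X^n$ evolves after time $s$ as a multiple of a stopped copy of $G$.

On this event, $\rho-s$ is conditionally exponential with rate $\nu$ and independent of $G$. The ratio $G_{(s+u)\wedge\sigma_n}/G_{s\wedge\sigma_n}$ has conditional mean $1$ and second moment at most $e^{cu}$. Put $f(u):=e^{(2a+c)u}-2e^{au}+1$. Then
$$\mathbb E\big[(X^n_t/X^n_s-1)^2\mid\mathcal G_s\big]\le\mathbb E\big[f(t\wedge\rho-s)\mid\mathcal G_s\big]=\int_0^{t-s}f'(u)e^{-\nu u}\,du .$$
Moreover,
$$f'(u)=e^{(2a+c)u}\big[c+2a(1-e^{-(a+c)u})\big]\le ce^{(2a+c)u}\Big[1+\frac{2a(a+c)u}c\Big]\le ce^{(c+\nu)u}.$$
So the integral is at most $e^{c(t-s)}-1$.

*Admissibility for $s<t_0$.* The case $t\le t_0$ is immediate. Let $t=t_0+r$, and condition on the path of $G$ up to $t_0$. On $F\cap\{\sigma_n>t_0\}$, the ratio $X^n_t/X^n_{t_0}$ has mean at least $1$. Its second moment is at most
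$$\mathbb Ee^{(2a+c)(r\wedge\eta)}=1+p\int_0^r(2a+c)e^{(2a+c-\nu)u}\,du\le1+cr\le e^{cr}.$$
Off this event the mean is $1$ and the second moment is again at most $e^{cr}$. Hence
$$\mathbb E[X^n_t\mid\mathcal G_s]\ge X^n_s,\qquad\mathbb E[(X^n_t)^2\mid\mathcal G_s]\le e^{c(t-s)}(X^n_s)^2.$$
Expanding the square gives (CVC).

*Loss.* We have $g(X_1)\ge X_1+\beta_\infty$ and $\mathbb E[\mathbf 1_FX_1]=\mathbb E[\mathbf 1_FG_1]+\mathbb E\int X_ta_t\,dt$. The second part of Lemma 4.2 gives
$$\liminf_n\widehat W_n^B-\beta\ge\mathbb E\int_0^1(X_t-B)_+a_t\,dt-\psi(0)\,\mathbb P\big(F\cap\{G_1\le s^*\}\big).\tag{11}$$

Say that a quantity has *rate* $\chi$ if it equals $\exp(-(\chi+o(1))q^2/(2c))$. For $t\in[1-1/q,1]$, the three events
$$F,\qquad\{\eta>1/3\},\qquad\{\log(G_t/G_{t_0})\ge4q/15+1\}$$
are independent. Their probabilities have rates $2/3$, $4/75$ and $16/75$, uniformly in $t$. These rates sum to $14/15$. On the intersection, $a_t=a$ and $\log X_t\ge q+4/5$, so $X_t\ge2B$. Integrating over this range of $t$ bounds the first term in (11) from below by a quantity of rate $14/15$.

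The probability in the second term is at most $\mathbb P(F)\,\mathbb P(G_{1/3}\le s^*B^{-2/3})$. We may assume $s^*>0$, and then this product has rate $2/3+4/3=2$. So the second term is negligible. □

### A.5. Finite windows (Theorem 5.1)

**Proof.** Write $N:=n/k$.

(a) Put $\alpha:=(1+v(1/N))^{\lceil N\rceil}$, so that $\log\alpha\le\sqrt{cN}+o(1)$. Conditioning over blocks of at most $k$ steps gives $\mathbb E_mS_n\le\alpha S_m$. Hence Lemma 3.1 applies with $\lambda_m=1$ and $w_m=1+\alpha$.

Fix $p>1+1/\varepsilon$. There is $C_p$ such that $(1+T)^p\le1+pT+C_pT^2$ for $|T|\le1/2$. Take
$$H_m(z)=\kappa_mz^p,\qquad\kappa_m=(2+\alpha)^pB_n^{1-p}(1+2C_ph_n^2)^{n-m}.$$
Then $H_m'(B_n/(2+\alpha))\ge p(2+\alpha)$, which gives (2).

Let $d:=\kappa_m-\kappa_{m+1}=2C_ph_n^2\kappa_{m+1}$. Since $|\mathbb E_\mu T|\le h_n$, the left side of (3) is at most $z^p(\kappa_{m+1}+d/2+ph_nd)$. Once $ph_n\le1/2$, this is at most $H_m(z)$, so (3) holds with $\varepsilon_m=0$. Therefore
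$$W_{n,k}^{B_n}\le V_n+\kappa_0,\qquad\kappa_0=O\big(e^{(1-(p-1)\varepsilon)\sqrt{cN}}\big)\to0 .$$
Every process in $\mathcal X_n$ yields an allowed sequence, so $W_{n,k}^{B_n}\ge W_n^{B_n}$. Lemma 2.5 completes (a).

(b) Let $S_m=(1+\sqrt{c/N})^{m/k}$. For $1\le j\le k$, convexity gives
$$0\le\frac{S_{m+j}}{S_m}-1\le\frac jk\sqrt{\frac{ck}n}\le\sqrt{\frac{cj}n}\le v(j/n).$$
So this path is allowed. It ends at $S_n\ge e^{\sqrt{cN}-c/2}$, while the investor gains at most $B_n\sum_mT_m\le B_n\sqrt{cN}$. Since $g(x)/x$ has a positive limit and $B_n\le e^{(1-\varepsilon)\sqrt{cN}}$, the loss tends to infinity. □
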